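# How far kernel transformations can improve spherical separation with a barycentric center

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best testing error, up to constants, that the spherical separation method of Astorino and Gaudioso can attain in the following model. Two sets of $p$ points are drawn from opposite hemispheres of the unit sphere of $\mathbb R^n$, with $n\ge4$ fixed and with 1-Lipschitz densities between $3/4$ and $5/4$. A sphere with a free center has expected error $O(\log p/p)$.

If the center is a barycenter in the feature space, every kernel chosen before sampling has worst-case expected error of order at least $(\log p/p)^{2/(n+1)}$, however the radius is selected. An explicit positive semidefinite kernel attains this order.

Finally we show that nondecreasing functions of the inner product, such as the RBF and polynomial kernels, used with the barycenter of the enclosed set, have worst-case error of order at least $p^{-1/(n-1)}$, even when tuned on the data.

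**Keywords:** Classification, Spherical Separation, Kernel Methods, Minimax Lower Bounds.

## 1 Introduction

Spherical separation discriminates between two finite point sets $\mathcal A$ and $\mathcal B$ by means of a sphere that encloses the first and excludes the second. Astorino and Gaudioso [3] fix the center in advance, so that only a very simple Linear Program (LP) for the radius remains. Their experiments use the barycenter of $\mathcal A$ and rely on kernel transformations to recover accuracy. Later work optimizes the center [2] or moves it far from the data [1].

In this paper we ask how much of the accuracy lost by fixing the center a kernel can recover.

The closest results concern the mean classifier, which is also built from barycenters [15]. Servedio [14] showed that it learns a hemisphere under the uniform distribution. Long and Servedio [10] gave linearly separable data on which, with the linear kernel, it does no better than guessing. That example leaves open the effect of a better kernel. Dimension arguments such as [9] cover all kernels, but they bound the squared error of a score, not the error after thresholding. For the Support Vector Machine, the scaling arguments of [12] predict an error exponent that stays away from zero as the dimension grows.

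A second related line is set estimation in dimension $d$, by thresholded density estimates [6] or by unions of balls, whose rate is $(\log p/p)^{1/d}$ [7]. Calder, Park and Slepčev [5] locate a boundary to within $(\log p/p)^{2/(d+2)}$ by a test that is nonlinear in the sample. With $d=n-1$, this is the rate that appears below. We know of no earlier sharp bound over all kernels for a barycentric classifier.

We work with two classes of $p$ points drawn from opposite hemispheres in $\mathbb R^n$, with $n\ge 4$ fixed and with 1-Lipschitz densities in $[3/4,5/4]$. The orders of the worst-case expected testing error are as follows.

| Center | Kernel | Error |
|---|---|---|
| free | linear | at most $\log p/p$ (classical) |
| a barycenter | best one chosen before sampling | exactly $(\log p/p)^{2/(n+1)}$ |
| barycenter of $\mathcal A$ | nondecreasing in $x^Ta$, tuned arbitrarily | at least $p^{-1/(n-1)}$ |

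Thus a new kernel improves on the usual ones by a power of $p$, but the best exponent still tends to zero with the dimension, although the classes are linearly separable. The lower bound needs no smoothness, boundedness, symmetry or definiteness of the kernel. If the loss is the distance of the worst mistake from the true boundary, the same lower bound holds even for polynomial densities of degree at most two.

Section 2 recalls the method, and section 3 states the problem and the main result. Section 4 reduces an arbitrary kernel to one square integrable function. The lower bounds are proved in section 5, and section 6 treats specific kernels.

We use the following notation. The unit sphere of $\mathbb R^n$ is $\Omega$, its uniform probability measure is $\sigma$, and $\|\cdot\|_1,\|\cdot\|_2$ refer to $\sigma$. For $w\in\Omega$ we put $H_w=\{a\in\Omega\mid w^Ta>0\}$, with uniform probability measure $\sigma_w$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in the kernel and in the densities. We always assume that $p$ is large in terms of $n$.

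## 2 Separation with a barycentric center

Let $\mathcal A=\{a_1,\dots,a_p\}$ and $\mathcal B=\{b_1,\dots,b_p\}$, and let $K$ be a kernel with feature map $\phi$. Denote by $c_i$ and $d_l$ the squared distances of $\phi(a_i)$ and $\phi(b_l)$ from the center. The LP of [3] for the squared radius is equivalent to

$$\min_{z\ge0}\; z+C\Big(\sum_i\max\{0,c_i-z\}+\sum_l\max\{0,z-d_l\}\Big).\tag{1}$$

**Proposition 2.1** *If $C>1$, the solution of (1) is the $p$-th smallest of the $2p$ numbers $c_i,d_l$.*

**Proof** Away from the breakpoints the slope is $1+C(j-p)$, where $j$ counts the numbers below $z$. It is negative for $j<p$ and positive for $j\ge p$. $\square$

Let $\phi_{\mathcal A},\phi_{\mathcal B}$ be the barycenters of the transformed sets, and let the center be $\alpha\phi_{\mathcal A}+\beta\phi_{\mathcal B}$ for fixed reals $\alpha,\beta$. A point $x$ is inside the sphere when the score

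$$s(x)=\frac\alpha p\sum_iK(x,a_i)+\frac\beta p\sum_lK(x,b_l)-\frac12K(x,x)$$

exceeds a threshold $\tau$. More generally, we call *additive rule* a score

$$s(x)=\kappa_0(x)+\sum_i\kappa_1(x,a_i)+\sum_l\kappa_2(x,b_l)$$

together with a threshold $\tau$. The real Borel functions $\kappa_j$ may depend on $n$ and $p$ only. The threshold may depend on the sample and even on its distribution. A point is assigned to $\mathcal A$ if $s(x)>\tau$ and to $\mathcal B$ if $s(x)<\tau$. Unassigned points count as mistakes.

Additive rules include spheres centered at the barycenter of $\mathcal A$, of $\mathcal B$ or of $\mathcal A\cup\mathcal B$, as well as the mean classifier.

**Remark.** Some restriction on data-dependent kernels is necessary. Any classifier $c:\Omega\to\{-1,1\}$ that fits the sample is reproduced by the kernel $c(x)c(a)$.

## 3 The problem

An *instance* consists of $w\in\Omega$ and two 1-Lipschitz functions $f_{\mathcal A},f_{\mathcal B}:\Omega\to[3/4,5/4]$ such that $f_{\mathcal A}\sigma_w$ and $f_{\mathcal B}\sigma_{-w}$ are probability measures. The $a_i$ and the $b_l$ are drawn independently from these measures. We consider two losses:

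- $\mathrm{err}$, the average over the two classes of the probability of misclassifying a new point;
- $\mathrm{dep}$, the supremum of $|w^Tx|$ over the misclassified points $x\in\Omega$, or zero if there are none.

Clearly $\mathrm{err}\lesssim\mathrm{dep}$. The sphere of center $w$ and radius $\sqrt2$ separates the two hemispheres. Since balls have finite VC dimension, choosing any sphere of $\mathbb R^n$ that strictly separates the sample gives $\mathbb E\,\mathrm{err}\lesssim\log p/p$ [4].

A *mirror instance* $(w,f)$ has $f_{\mathcal A}=f$ and $f_{\mathcal B}(b)=f(-b)$. The *quadratic family* consists of the mirror instances with

$$f(a)=1,\qquad f(a)=1+\tfrac14e^Ta,\qquad\text{or}\qquad f(a)=1+\tfrac14(e^Ta)(w^Ta),\tag{2}$$

where $e$ is a unit vector orthogonal to $w$. We put $r_p=(\log p/p)^{2/(n+1)}$.

**Theorem 3.1** *Let $n\ge4$. With the infima taken over additive rules,*

$$\inf\ \sup_{\text{instances}}\mathbb E\,\mathrm{err}\ \asymp\ \inf\ \sup_{\text{instances}}\mathbb E\,\mathrm{dep}\ \asymp\ \inf\ \sup_{\text{quadratic family}}\mathbb E\,\mathrm{dep}\ \asymp\ r_p .$$

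*This order is attained by a positive semidefinite kernel, with center $\phi_{\mathcal A}$ and with radius given by (1) for any $C>1$.*

The theorem follows from Theorems 5.2, 5.3 and 6.1.

The lower bounds eliminate the threshold by comparing antipodal points. Let $y=\operatorname{sign}(w^Tx)\neq0$. If $y(s(x)-s(-x))\le0$, then $x$ or $-x$ is misclassified for every $\tau$. Hence the probability

$$q=\Pr\{y(s(x)-s(-x))\le0\}$$

satisfies

$$\int q\,d\sigma(x)\le3\,\mathbb E\,\mathrm{err},\qquad q\le\frac{\mathbb E\,\mathrm{dep}}{|w^Tx|}.\tag{3}$$

## 4 The reduction

Let $L$ be the power of two with $L\le(p/\log p)^{1/(n+1)}<2L$, so that $L^{-2}\asymp r_p$. Let $\delta>0$ be a small constant, to be chosen in terms of $n$, and put $\varepsilon=\delta L^{-2}$.

Fix $x\in\Omega$ and write $w(t,\xi)=tx+\sqrt{1-t^2}\,\xi$, with $\xi$ a unit vector orthogonal to $x$. Under $\sigma$, the vector $\xi$ is uniform and $t$ has density $\rho(t)\propto(1-t^2)^{(n-3)/2}$. For a function $F$ on $\Omega$ define

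$$\bar F(t)=\mathbb E_\xi F(w(t,\xi)),\qquad D(F)=\sup_{0\le t\le\varepsilon}\Big(\mathbb E_\xi\big|F(w(t,\xi))-F(w(-t,\xi))\big|^2\Big)^{1/2}.$$

Let $\Pi_J$ be the projection onto the spherical harmonics of degree at most $J$. We use the hemispherical transform

$$Tv(w)=\int\operatorname{sign}(w^Ta)\,v(a)\,d\sigma(a)=\int v\,d\sigma_w-\int v\,d\sigma .$$

It multiplies the harmonics of degree $k$ by a number $\mu_k$, which is zero for even $k$ and satisfies $|\mu_k|\asymp k^{-n/2}$ for odd $k$ [13]. Its Hilbert–Schmidt norm is one, and the harmonics of each positive degree span at least $n$ dimensions. Therefore $\mu_k^2\le1/n\le1/4$.

**Proposition 4.1** *Let $J\ge1$.*

*i) If $Y$ is a polynomial of degree at most $J$, then $D(Y)\lesssim\varepsilon J^{3/2}\|Y\|_2$.*

*ii) If $\Pi_Jv=0$, then $\|Tv\|_2\lesssim J^{-n/2}\|v\|_2$ and $D(Tv)\lesssim\varepsilon J^{(3-n)/2}\|v\|_2$.*

**Proof** Put $Z=|\nabla Y|^2$, with derivatives taken on $\Omega$. For $|t|\le1/2$,

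$$\bar Z(t)\le\int_{-1/2}^{1/2}(\bar Z+|\bar Z'|)\lesssim\|\nabla Y\|_2^2+\|\nabla Y\|_2\|\nabla^2Y\|_2\lesssim J^3\|Y\|_2^2 .$$

Integration along the meridians gives i).

The first bound in ii) follows from the decay of $\mu_k$. For the second, apply i) to the part of $Tv$ with degrees in $(2^iJ,2^{i+1}J]$ and sum the geometric series over $i\ge0$. The expansion converges uniformly because $\sup|Tv|\le\|v\|_2$. $\square$

An arbitrary kernel may have no moments, and a single sample point may dominate its score. The next proposition replaces it by a function whose expectations carry the information we need. The proof combines truncation with a change of measure, in the manner of the classical lower bounds for large deviations. Put $\nu=1/(2n)$.

**Proposition 4.2** *Fix an additive rule and $x\in\Omega$. Suppose that $q\le p^{-\nu}$ for some mirror instance with $y=1$ and for some with $y=-1$. Then there are a bounded function $u$ on $\Omega$, a number $M\ge1$, and a function $V:\Omega\to[0,M]$ with $\int V\,d\sigma\ge M/8$, such that:*

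*i) every mirror instance with $q\le\delta$ satisfies $y\int uf\,d\sigma_w\ge-O(\delta^{1/4})$;*

*ii) every mirror instance with $q\le p^{-\nu}$ satisfies $y\int uf\,d\sigma_w\ge V(w)-o(1)$;*

*iii) $u=\mathrm{const}+u^\flat+u^\sharp$, where $\|u^\flat\|_2\lesssim ML^{(n+1)/2}$, $\Pi_Lu^\sharp=0$ and $\|Tu^\sharp\|_2+D(Tu^\sharp)=o(1)$.*

**Proof** In a mirror instance the points $a_i$ and $-b_l$ form an independent sample $z_1,\dots,z_{2p}$ from $P=f\sigma_w\le3\sigma$. We can write

$$X=s(x)-s(-x)=v_0+\sum_{j=1}^{2p}v_j(z_j),$$

where $v_0$ is a constant and the list $v_1,\dots,v_{2p}$ consists of two functions, each repeated $p$ times. By moving constants into $v_0$, we arrange that zero is a $\sigma$-median of each $v_j$.

*Truncation.* Let $[t]=\max\{-1,\min\{1,t\}\}$, and put

$$\Lambda=\frac{\nu}{24}\log p,\qquad W(\lambda)=\sum_j\int[\lambda v_j]^2d\sigma .$$

The function $W$ is continuous and nondecreasing, with $W(0)=0$ and limit $\sum_j\sigma\{v_j\ne0\}$ at infinity. If this limit were at most $\Lambda$, then in every mirror instance $X=v_0$ with probability at least $e^{-6\Lambda}>p^{-\nu}$. This contradicts the hypothesis for one of the two signs.

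We may therefore rescale $X$ so that $W(1)=1$, and choose $\lambda_1\ge1$ with $W(\lambda_1)=\Lambda$. Define

$$u_j=[v_j],\qquad u=v_0+\sum_ju_j,\qquad M=\max\{1,\Lambda/\lambda_1\}.$$

*Change of measure.* Take an instance with $y=1$; for $y=-1$, replace $X$ by $-X$. Let $\lambda\in\{1,\lambda_1\}$, $\psi_j=[\lambda v_j]$ and $m_j=\int\psi_j\,dP$. Each function is repeated $p$ times, so $m_j^2\le3\Lambda/p\le1/4$.

Under a new law $\tilde P$, let the $z_j$ be independent, with densities $(1-\psi_j)/(1-m_j)$ relative to $P$. The second moment of the likelihood ratio is

$$\prod_j\Big(1+\frac{\operatorname{Var}_P\psi_j}{(1-m_j)^2}\Big)\le e^{12W(\lambda)} .$$

By Cauchy–Schwarz, $\tilde P\{X\le0\}\le r:=(qe^{12W(\lambda)})^{1/2}$.

Under $\tilde P$ we have $v_j(z_j)<1$ almost surely, so $Z=v_0+\sum_ju_j(z_j)\ge X$. The new marginals are at most $12\sigma$, so $Z$ has variance at most $12$. If $r\le1/2$, Cantelli's inequality gives

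$$-5\sqrt r\le\tilde{\mathbb E}Z=\int u\,dP-\sum_j\frac{\operatorname{Cov}_P(u_j,\psi_j)}{1-m_j}.$$

Now $\psi_j=[\lambda u_j]$ is a nondecreasing $\lambda$-Lipschitz function of $u_j$, and $P\ge\frac34\sigma_w$. Hence

$$\operatorname{Cov}_P(u_j,\psi_j)\ge\frac1\lambda\operatorname{Var}_P\psi_j\ge\frac3{4\lambda}\operatorname{Var}_{\sigma_w}\psi_j,$$

and we obtain

$$\int u\,dP\ge V_\lambda(w)-5\sqrt r,\qquad V_\lambda(w)=\frac3{8\lambda}\sum_j\operatorname{Var}_{\sigma_w}\psi_j .$$

The choice $\lambda=1$ proves i). For ii), choose the $\lambda$ with $W(\lambda)/\lambda=M$ and put $V=V_\lambda$. Then $r\le p^{-\nu/4}$ and $V\le M$. Moreover

$$\int\operatorname{Var}_{\sigma_w}\psi_j\,d\sigma(w)=\operatorname{Var}_\sigma\psi_j-\|T\psi_j\|_2^2\ge\tfrac34\operatorname{Var}_\sigma\psi_j\ge\tfrac38\|\psi_j\|_2^2 .$$

The last step holds because zero is a median of $\psi_j$, and a median lies within one standard deviation of the mean. Thus $\int V\,d\sigma\ge9M/64\ge M/8$.

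*Decomposition.* Put $u'=\lambda_1^{-1}\sum_j[\lambda_1v_j]$ and $u''=u-v_0-u'$. Then

$$\|u'\|_2^2\le2p\Lambda/\lambda_1^2\le2pM^2/\Lambda\lesssim M^2L^{n+1}.$$

The $j$-th term of $u''$ is bounded by $|u_j|$ in absolute value and vanishes unless $|\lambda_1v_j|>1$. Hence $\|u''\|_2^2\le2p$ and $\|u''\|_1\le\Lambda$.

Let $J=(p/\log^3p)^{1/(n-1)}$, which exceeds $L$. The reproducing kernel of the range of $\Pi_J$ has norm $\lesssim J^{(n-1)/2}$ at each point. Therefore $\|\Pi_Ju''\|_2\lesssim J^{(n-1)/2}\Lambda\lesssim L^{(n+1)/2}$.

Set $u^\flat=u'+\Pi_Ju''$ and $u^\sharp=u''-\Pi_Ju''$. Proposition 4.1 gives

$$\|Tu^\sharp\|_2\lesssim J^{-1/2}\log^{3/2}p,\qquad D(Tu^\sharp)\lesssim L^{-2}J\log^{3/2}p .$$

Both tend to zero, the second because $2/(n+1)>1/(n-1)$ for $n\ge4$. $\square$

## 5 The lower bounds

The bound on the testing error uses a random perturbation of the density.

**Proposition 5.1** *There is a random function $g$ on $\Omega$, a finite sum of fixed functions multiplied by independent uniform signs, that is always 1-Lipschitz with $|g|\le1/8$, and for which the seminorm $N(v)=\big(\mathbb E(\int vg\,d\sigma)^2\big)^{1/2}$ satisfies*

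$$N(v)\gtrsim\|\Pi_1v\|_2+L^{-1/2}\|T\Pi_Lv\|_2 .\tag{4}$$

**Proof** For each integer $J\ge1$ there is an operator $A_J$ that multiplies the harmonics of each degree by a real number, equal to one up to degree $J$ and to zero from degree $2J$ on, and whose norm on $L^\infty$ is $O(1)$ [8, Chapter 2]. By Bernstein's inequality, it maps functions bounded by one to $O(J)$-Lipschitz functions.

Let $\mathcal Q_J$ be the Voronoi partition of a maximal $(\theta/J)$-separated subset of $\Omega$. Each cell contains a cap of radius $\theta/(2J)$ and lies in a cap of radius $\theta/J$. The larger caps have bounded overlap. By the Poincaré inequality on these caps, a polynomial $Y$ of degree at most $2J$ differs in $L^2$ from its cellwise average by $O(\theta)\|Y\|_2$. Fixing $\theta$ small, we get

$$\sum_{Q\in\mathcal Q_J}\Big(\int_QY\,d\sigma\Big)^2\gtrsim J^{1-n}\|Y\|_2^2 .$$

Let $\alpha_1=1$ and $\alpha_J=(J/L)^{1/2}$ for $J=2,4,\dots,L$. With independent signs $\zeta_{J,Q}$, define

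$$g=c\sum_{J=1,2,4,\dots,L}\frac{\alpha_J}J\,A_J\Big(\sum_{Q\in\mathcal Q_J}\zeta_{J,Q}1_Q\Big).$$

Since $\sum_J\alpha_J=O(1)$, a small constant $c$ gives the required bounds on $g$. As $A_J$ is self-adjoint,

$$N(v)^2\gtrsim\sum_J\alpha_J^2J^{-1-n}\|A_Jv\|_2^2\gtrsim\|\Pi_1v\|_2^2+L^{-1}\sum_JJ^{-n}\|\Pi_Jv\|_2^2 .$$

The bound $|\mu_k|\lesssim k^{-n/2}$ now gives (4). $\square$

**Theorem 5.2** *For $n\ge4$, every additive rule has $\mathbb E\,\mathrm{err}\gtrsim r_p$ on some mirror instance.*

**Proof** Suppose that $\mathbb E\,\mathrm{err}\le\delta^2\varepsilon$ on all mirror instances. Consider those with $f=1+g-\int g\,d\sigma_w$, and let $q^*(w)$ be the average of $q$ over $g$. By (3) we can fix $x$ with

$$\int q^*(w)\,d\sigma(w)\le3\delta^2\varepsilon .\tag{5}$$

Let $\Gamma$ be the set of $w$ such that $w^Tx\ne0$ and both $q^*(w)$ and $q^*(-w)$ are at most $p^{-\nu}/3$. Then $\sigma(\Omega\setminus\Gamma)\lesssim L^{-2}p^\nu=o(1)$. In particular $\Gamma$ is nonempty, so Proposition 4.2 applies.

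Put $u_0=\int u\,d\sigma$, $F=Tu$ and $N_0=N(u-u_0)$. The function $F$ is odd, and

$$\int uf\,d\sigma_w=u_0+F(w)+\int u_wg\,d\sigma,\qquad u_w=2\cdot1_{H_w}\,(u-u_0-F(w)).\tag{6}$$

We first show that $N_0$ is much smaller than $M$, and then that it is not.

*Instances whose boundary is close to $x$.* The last integral in (6) is a Rademacher sum, so its fourth moment is at most $3N(u_w)^4$. By symmetry and the Paley–Zygmund inequality,

$$\Pr\Big\{y\int u_wg\,d\sigma\le-N(u_w)/2\Big\}\ge\frac3{32}>\frac1{11}.$$

If $q^*(w)\le\delta/11$, some $g$ in this event has $q\le\delta$. Proposition 4.2 i) then gives

$$y(u_0+F(w))\ge N(u_w)/2-O(\delta^{1/4}).$$

Suppose that also $q^*(-w)\le\delta/11$. Since $u_w+u_{-w}=2(u-u_0)-2F(w)\operatorname{sign}(w^T\cdot)$ almost everywhere and $|g|\le1/8$, adding the two inequalities gives

$$2yF(w)\ge N_0-|F(w)|/8-O(\delta^{1/4}).$$

Consequently

$$yF(w)\ge N_0/3-O(\delta^{1/4}).\tag{7}$$

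By (5), the set where $q^*>\delta/11$ has measure at most $33\delta\varepsilon$, while the band $0<w^Tx<\varepsilon$ has measure $\asymp\varepsilon$. So for small $\delta$ there is $t\in(0,\varepsilon)$ such that, for at least half of the $\xi$, all four points $\pm w(\pm t,\xi)$ have $q^*\le\delta/11$. Applying (7) on both sides of the equator yields

$$N_0\lesssim D(F)+\delta^{1/4}.$$

On the other hand $F=T\Pi_Lu+T(u^\flat-\Pi_Lu^\flat)+Tu^\sharp$. By (4) and Propositions 4.1 and 4.2,

$$D(F)\lesssim\varepsilon L^2(N_0+M)+o(1),\qquad\|F\|_2\lesssim L^{1/2}(N_0+M).$$

Since $\varepsilon L^2=\delta$ and $M\ge1$, for small $\delta$ and large $p$ we conclude that

$$N_0\lesssim\delta^{1/4}M,\qquad\|F\|_2\lesssim L^{1/2}M.\tag{8}$$

*Typical instances.* Let $w\in\Gamma$. Then $q\le p^{-\nu}$ with probability at least $2/3$ over $g$, and $y\int u_wg\,d\sigma\le0$ with probability at least $1/2$. Proposition 4.2 ii) gives $y(u_0+F(w))\ge V(w)-o(1)$. Adding the same inequality for $-w$ gives $yF(w)\ge V(w)/2-o(1)$.

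Recall that $0\le V\le M$ and $\int V\,d\sigma\ge M/8$. Removing $\Omega\setminus\Gamma$ and an equatorial band of measure $1/32$ leaves at least $M/16$ of this integral. Hence

$$\int_\Gamma F(w)\,w^Tx\,d\sigma(w)\gtrsim M .$$

By (8) and Cauchy–Schwarz, the integral over $\Omega\setminus\Gamma$ is $O(L^{-1/2}p^{\nu/2}M)$. This is $o(M)$, because $\nu<1/(n+1)$. Therefore

$$M\lesssim\int F(w)\,w^Tx\,d\sigma(w)=\mu_1\int(u(a)-u_0)\,a^Tx\,d\sigma(a)\lesssim N_0 .$$

For small $\delta$ this contradicts (8). $\square$

For the loss $\mathrm{dep}$, rough densities are not needed.

**Theorem 5.3** *For $n\ge4$, every additive rule has $\mathbb E\,\mathrm{dep}\gtrsim r_p$ on some instance of the quadratic family.*

**Proof** Suppose that $\mathbb E\,\mathrm{dep}\le\delta\varepsilon$ on the whole family, and fix any $x$. By (3), $q\le\delta$ when $|w^Tx|\ge\varepsilon$, and $q\le p^{-\nu}$ when $|w^Tx|\ge\varepsilon p^\nu$. Note that $\varepsilon p^\nu=o(1)$. Apply Proposition 4.2 and put

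$$F=Tu,\qquad I=\int_0^1|\bar F|\rho\,dt,\qquad B=\sup_{[0,\varepsilon]}|\bar F|+\delta^{1/4}.$$

Property ii), for $f=1$ and for $\pm w$, gives $2F(w)\ge V(w)+V(-w)-o(1)$ when $w^Tx\ge\varepsilon p^\nu$. Integration yields

$$I\gtrsim M.\tag{9}$$

*We show that $I\lesssim B$.* Let $U$ be the odd part of $u$, averaged over the orthogonal maps that fix $x$. Then $TU(w)=\bar F(w^Tx)$. The family is invariant under these maps and under $a\mapsto-a$. Hence i) implies

$$\int Uf\,d\sigma_w\ge-O(\delta^{1/4})\tag{10}$$

for every $f$ in (2) and every $w$ with $w^Tx\ge\varepsilon$. In particular $\bar F\ge-O(\delta^{1/4})$ on $[\varepsilon,1]$.

Take $w^Tx=\varepsilon$ and $e=(x-\varepsilon w)/\sqrt{1-\varepsilon^2}$. Using (10) with $e$ and with $-e$, we get

$$\Big|\int U(a)\,e^Ta\,d\sigma_w\Big|\lesssim B,\qquad\Big|\int U(a)(e^Ta)(w^Ta)\,d\sigma_w\Big|\lesssim B.\tag{11}$$

The first integrand is even, and $\int U(a)a\,d\sigma$ is parallel to $x$. So the first integral equals $(e^Tx)\int U(a)\,x^Ta\,d\sigma$. It follows that

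$$\Big|\int_0^1t\bar F\rho\,dt\Big|=\frac{\mu_1}2\Big|\int U(a)\,x^Ta\,d\sigma\Big|\lesssim B.\tag{12}$$

To use the second integral, define $Y(v)=\int U(a)\max\{0,v^Ta\}^2d\sigma(a)$ for $v\in\mathbb R^n\setminus\{0\}$. This function is $C^2$ and homogeneous of degree two, and its Euclidean Laplacian equals $TU$ on $\Omega$.

On $\Omega$ write $Y(v)=\eta(v^Tx)$. Since $U$ is odd, $Y(v)+Y(-v)=0$, so $\eta(0)=0$. The second integral in (11) is the derivative of $Y$ at $w$ in the direction $e$, so $|\eta'(\varepsilon)|\lesssim B$.

In polar coordinates the equation for the Laplacian reads

$$\big((1-t^2)\rho\eta'\big)'+2n\rho\eta=\rho\bar F .$$

The polynomial $\omega(t)=1-nt^2$ solves the homogeneous equation. Hence

$$(1-t^2)\rho(t)\,(\omega\eta'-\omega'\eta)(t)=-\int_t^1\omega\bar F\rho .\tag{13}$$

On $[0,\varepsilon]$ this gives $|(\eta/\omega)'|\lesssim I$, so $|\eta(\varepsilon)|\lesssim\varepsilon I$. Now (12), together with (13) at $t=\varepsilon$, yields

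$$\Big|\int_\varepsilon^1(\omega(t)+nt)\bar F\rho\,dt\Big|\lesssim B+\varepsilon I .$$

On $[\varepsilon,1]$ we have $\omega(t)+nt\ge1$ and $\bar F\ge-O(\delta^{1/4})$. Therefore $I\lesssim B+\varepsilon I$, and so $I\lesssim B$.

*We bound $B$.* Write $F=F^\flat+F^\sharp$ according to iii). Both parts are odd, and

$$\sup_{[0,\varepsilon]}|\bar F^\sharp|\le D(F^\sharp)=o(1),\qquad\int_{-1}^1|\bar F^\sharp|\rho\le\|F^\sharp\|_2=o(1).$$

Let $\Phi=\chi\bar F^\flat$, where $\chi$ is a fixed smooth function supported in $(-\frac12,\frac12)$ and equal to one near zero. Then $\|\Phi\|_{L^1(\mathbb R)}\lesssim I+o(1)$.

By the decay of $\mu_k$, the operator $T$ maps $L^2(\Omega)$ boundedly into the Sobolev space $H^{n/2}(\Omega)$. Averaging over rotations and using the coordinates $(t,\xi)$, which are smooth for $|t|\le1/2$, gives $\|\Phi\|_{H^{n/2}(\mathbb R)}\lesssim ML^{(n+1)/2}$. Splitting the Fourier integral of $\Phi'$ at frequency $L$, we find

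$$\sup|\Phi'|\lesssim L^2\|\Phi\|_{L^1}+L^{(3-n)/2}\|\Phi\|_{H^{n/2}}\lesssim L^2(I+M).$$

Since $\Phi(0)=0$, it follows that $B\lesssim\delta(I+M)+\delta^{1/4}+o(1)$. Together with $I\lesssim B$, this gives $I\lesssim\delta^{1/4}M$. For small $\delta$ this contradicts (9). $\square$

**Remark.** For the quadratic family, the lower bound is proved only for $\mathrm{dep}$. We make no corresponding claim for $\mathrm{err}$.

## 6 Choosing the kernel

In this section $K(x,a)=\kappa(x^Ta)$ and the center is $\phi_{\mathcal A}$. Up to a constant, the score is $s(x)=\frac1p\sum_i\kappa(x^Ta_i)$.

Our optimal kernel adapts the Laplacian of Gaussian edge detector of Marr and Hildreth [11]. Let $h=(\log p/p)^{1/(n+1)}$. Let $G(t)$ be proportional to $e^{(t-1)/h^2}$, normalized so that $\int G(x^Ta)\,d\sigma(a)=1$. This is the RBF kernel of width $h$. Define

$$\kappa(t)=\Big((n-1)t-\frac{1-t^2}{h^2}+\gamma\Big)G(t),\qquad\gamma=c_0h.\tag{14}$$

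In terms of the Laplacian $\Delta$ of $\Omega$, this is $-h^2\Delta G+\gamma G$. The first term locates the boundary, and the second distinguishes its two sides at a distance. The kernel is positive semidefinite, since the nonnegative eigenvalues of $G$ are multiplied by $h^2k(k+n-2)+\gamma>0$.

**Theorem 6.1** *Let $n\ge4$. For a suitable $c_0=c_0(n)$, use the kernel (14), the center $\phi_{\mathcal A}$ and the radius given by (1) with $C>1$. Then every instance has $\mathrm{dep}\lesssim r_p$ with probability at least $1-2/p$. In particular $\mathbb E\,\mathrm{err}\lesssim\mathbb E\,\mathrm{dep}\lesssim r_p$.*

**Proof** For $t=w^Tx$ put

$$G_0(t)=\int_{H_w}G(x^Ta)\,d\sigma(a),\qquad G_1(t)=-h^2\int_{H_w}\Delta_aG(x^Ta)\,d\sigma(a).$$

We have $G(x^Ta)\asymp h^{1-n}e^{-\|x-a\|^2/(2h^2)}$. By reflection, $G_0(-t)=1-G_0(t)$ and $G_0(t)\ge1/2$ for $t\ge0$. Also $G_0(t)\ge0.99$ for $t\ge c_1h$, for some constant $c_1$.

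By the divergence theorem, $G_1(t)$ is a positive constant times $t$ times the average of $G(x^Ta)$ over the boundary of $H_w$. Hence $G_1$ is odd, has the sign of $t$, and satisfies $G_1(t)\asymp t/h$ for $0\le t\le c_1h$.

For large $p$ we have $\gamma\le1$. The following bounds then hold with constants independent of $c_0$:

$$\int|\kappa(x^Ta)|\,\|x-a\|\,d\sigma\lesssim h,\qquad\int\kappa(x^Ta)^2d\sigma\lesssim h^{1-n},\qquad\sup|\kappa|\lesssim h^{1-n}.$$

Moreover $\kappa(x^Ta)$ is $O(h^{-n})$-Lipschitz in $x$.

By the first bound, replacing $f_{\mathcal A}(a)$ by $f_{\mathcal A}(x)$ changes $\mathbb Es(x)$ by $O(h)$. Since $ph^{n+1}=\log p$, Bernstein's probability inequality on a net of mesh $h^{n+1}$ gives $\sup_x|s(x)-\mathbb Es(x)|\lesssim h$ with probability at least $1-1/p$. Choosing $c_0$ large, on this event

$$\big|s(x)-2f_{\mathcal A}(x)\big(G_1(t)+\gamma G_0(t)\big)\big|\le0.01\gamma\qquad\forall x\in\Omega.$$

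Choose $c_2$ so that $G_1(t)\ge\gamma$ for $c_2h^2\le t\le c_1h$. For $0\le t\le h^3$ we have $G_1(t)=o(\gamma)$ and $G_0(t)=1/2+o(1)$. Using $3/4\le f_{\mathcal A}\le5/4$, we obtain

$$\begin{array}{ll}
s(x)\ge0.7\gamma\ \text{ if }t\ge0,\qquad & s(x)\le0.1\gamma\ \text{ if }t\le-c_2h^2,\\[1mm]
s(x)\le1.3\gamma\ \text{ if }t\le h^3,\qquad & s(x)\ge1.4\gamma\ \text{ if }t\ge c_2h^2.
\end{array}$$

By Proposition 2.1, $\tau$ is the $p$-th largest score in the sample. All $p$ points of $\mathcal A$ have score at least $0.7\gamma$, so $\tau\ge0.7\gamma$.

Since $ph^3\ge p^{2/5}$, with probability at least $1-1/p$ some $a_i$ has $w^Ta_i\le h^3$. This point and the $p$ points of $\mathcal B$ have score at most $1.3\gamma$, so $\tau\le1.3\gamma$. Thus every $x$ with $|t|\ge c_2h^2=c_2r_p$ is classified correctly. $\square$

On $\Omega$, the five kernels tested in [3] (linear, polynomial, RBF, exponential RBF and sigmoidal, with positive parameters) are all nondecreasing functions of $x^Ta$. No tuning brings them to the optimal order.

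**Theorem 6.2** *Let $n\ge4$, and consider the mirror instance with $f(a)=1+\frac14e^Ta$, where $e$ is a unit vector orthogonal to $w$. Let $s(x)=\frac1p\sum_i\kappa(x^Ta_i)$ with $\kappa$ nondecreasing. Then $\mathbb E\,\mathrm{err}\gtrsim p^{-1/(n-1)}$, even if $\kappa$ and $\tau$ depend on the instance and on the sample.*

**Proof** Let $b=\theta p^{-1/(n-1)}$, with $\theta$ a small constant. The points $x$ with $0<w^Tx<b$ and $e^Tx\le-1/2$ have measure $\asymp b$. By the argument for (3), it suffices to prove the following for each such $x$: with probability $\gtrsim1$, we have $s(x)\le s(-x)$ simultaneously for all nondecreasing $\kappa$.

Write the density of $x^Ta_i$ as $\rho(t)d(t)$. For $t>0$, with $a$ uniform on the parallel $x^Ta=t$,

$$d(t)-d(-t)=2\,\mathbb E\operatorname{sign}(w^Ta)+\frac t2e^Tx\le t\Big(\frac{O(b)}{\sqrt{1-t^2}}-\frac14\Big).$$

Here we used that a coordinate of a uniform unit vector of $\mathbb R^{n-1}$ has bounded density. Thus $d(t)-d(-t)\le-t/8$, except in caps of radius $O(b)$ around $\pm x$. Also $d(t)+d(-t)\le3$.

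For small $\theta$, with probability at least $1/2$ no $a_i$ lies in these caps and at least $k=\lceil cp\rceil$ points have $|x^Ta_i|\ge1/2$, where $c=c(n)>0$. Condition on values of $|x^Ta_i|$ with these properties, and list them in decreasing order. The signs of the $x^Ta_i$ are then independent with nonpositive means, and the first $k$ have means at most $-1/48$.

Compare the first $k$ partial sums of the signs with a simple random walk of drift $-1/48$. That walk stays nonpositive forever with a positive probability, and it is below $-k/96$ at time $k$ with probability $1-o(1)$. By Kolmogorov's inequality, the remaining signs produce a rise of $k/96$ with probability $o(1)$. So, with probability $\gtrsim1$, all partial sums are nonpositive.

Finally,

$$s(x)-s(-x)=\frac1p\sum_i\operatorname{sign}(x^Ta_i)\big(\kappa(|x^Ta_i|)-\kappa(-|x^Ta_i|)\big).$$

For nondecreasing $\kappa$ the factors in parentheses are nonnegative and nonincreasing along the list. Summation by parts shows that the sum is nonpositive. $\square$
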